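# Sensitivity Analysis and Adjoint Updates for Mixed Control-State Constraints with Touching Active Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric semilinear elliptic optimal control problem with several mixed control-state constraints is studied without separation of the active sets. It is assumed instead that the layers in which two constraints differ by at most $t$ carry multiplier mass $O(t)$, and that triple coincidences are negligible. Under regularity assumptions and a second-order sufficient condition, the primal-dual solution is Bouligand differentiable (B-differentiable) for all admissible perturbations if and only if the rescaled multiplier densities of these layers converge weakly as measures. The limit measures add a term to the derivative problem, which is a surface integral for transversal crossings. When they exist, an adjoint update recovers the multipliers with a higher-order remainder in $L^1$. If the Green potentials of the densities also converge uniformly, the update recovers the control with a higher-order remainder in $L^\infty$.

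*Mathematics Subject Classification.* 49K20; 49K40; 90C31.

*Key words and phrases.* Optimal control, mixed constraints, Bouligand derivative, switching measure, adjoint update.

## 1 Introduction

This article concerns the dependence on $\theta$ of local solutions of

$$
\begin{aligned}
&\text{Minimize}\quad J(y,u,\theta)=\tfrac12\|y-y_d(\theta)\|_{L^2(\Omega)}^2+\tfrac{\gamma(\theta)}2\|u-u_d(\theta)\|_{L^2(\Omega)}^2\\
&\text{s.t.}\quad -\Delta y+d(y,\theta)=u+f(\theta)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&\text{and}\quad u+b_i(\theta)y-c_i(\theta)\ge0\ \text{ in }\Omega,\qquad i=1,\dots,s.
\end{aligned}\tag{$\mathbf P(\theta)$}
$$

Griesse and Wachsmuth [7] proved B-differentiability of the solution and an $L^\infty$ estimate for an adjoint update. They assumed that no two constraints are nearly active at the same point. For continuous data, this excludes every solution that passes from one constraint directly to another.

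We remove this assumption. In its place we require that two constraints are simultaneously active only on a null set, that certain densities $\nu_{ij}^t$ describing their near-coincidence are bounded in $L^1$, and that triple coincidences are negligible. The constraint coefficients and their derivatives have to be equicontinuous where two constraints are nearly active. These hypotheses, stated as (H2)–(H4) below, all hold in the setting of [7]. No Slater condition is assumed, and an invertibility condition is needed only if almost every point of $\Omega$ is active. In this framework we show the following.

1. If the $\nu_{ij}^t$ converge weakly as measures and a second-order condition holds, then the solution is B-differentiable. The limit measures enter the derivative problem and may be used in the second-order condition (Theorem 4.3).
2. Under the second-order condition without these measures, their existence is also necessary for B-differentiability of the primal-dual solution under all admissible perturbations (Theorem 4.4).
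3. In the situation of (1), the adjoint state is B-differentiable in $L^\infty$ if the Green potentials of the $\nu_{ij}^t$ converge uniformly. This condition is necessary for all perturbations to have this property, provided that meeting constraints have uniformly distinct coefficients $b_i$ (Theorem 5.2).
4. In the situation of (1), an adjoint update gives the individual multipliers with error $o(\|\theta-\theta_0\|)$ in $L^1$, although their derivatives may be singular measures. If the potentials converge uniformly, it gives the control with the same error in $L^\infty$ (Theorem 5.3).

Both convergence conditions hold for transversal crossings (Proposition 6.1).

We briefly review related work. Separation of the active sets was used in [1] to obtain Lipschitz stability. The theory for ordinary differential equations in [9] rests on pointwise linear independence, which fails wherever two of our constraints meet. The adjoint update goes back to [6, 7], and the projection formula (2.2) to [12].

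Integrals over level sets are known from the sensitivity analysis of variational inequalities of the second kind [3] and of bang-bang controls [4]. They also occur in second-order conditions for nonsmooth state equations [11], and linear measure bounds similar to (H3) are used in [10, 11]. The explicit formulas in [11] require a nonvanishing gradient on the level set, and the stability result there is a Lipschitz estimate. The abstract equivalence between directional differentiability and second-order epi-differentiability (see [4] and the references there) is the model for Theorem 4.4. It concerns elliptic variational inequalities with a fixed nonsmooth term, whereas here the constraints move with $\theta$ and the multipliers are differentiated as well. We know of no earlier differentiability theorem for $(\mathbf P(\theta))$ with touching active sets.

Section 2 provides multipliers and introduces the densities $\nu^t_{ij}$. The derivative problem is analyzed in Section 3, and the differentiability theorems are proved in Section 4. Section 5 deals with uniform estimates and the update, and Section 6 with transversal crossings and examples.

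**Definition 1.1.** A map $F$ between normed spaces is *B-differentiable* at $\theta_0$ if there is a positively homogeneous map $F'$ with $F(\theta)=F(\theta_0)+F'(\theta-\theta_0)+o(\|\theta-\theta_0\|)$.

We write $\|\cdot\|_r$ for the norm of $L^r=L^r(\Omega)$, $(\cdot,\cdot)$ for the $L^2$ product, and $a_\pm=\max\{\pm a,0\}$. Pointwise relations hold almost everywhere.

**Standing Assumptions.** The set $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded connected open set with $C^{1,1}$ boundary, and $\theta$ varies in a normed space $\Theta$. We fix a solution $(y_0,u_0)$ of $(\mathbf P(\theta_0))$ that is locally optimal with respect to the $L^2$ norm of the control. Data without an argument are evaluated at $\theta_0$.

**(H1)** The maps $y_d,f$ (into $L^2$), $u_d,b_i,c_i$ (into $L^\infty$) and $\gamma$ (into $(0,\infty)$) are Lipschitz near $\theta_0$ and B-differentiable at $\theta_0$. The function $d$ is measurable in $x$ and $C^2$ in $y$, with $d_y\ge0$. For bounded $y$ and $\theta$ near $\theta_0$, the functions $d,d_y,d_{yy}$ are bounded and Lipschitz in $(y,\theta)$, uniformly in $x$. The maps $d(y_0,\cdot)$ and $d_y(y_0,\cdot)$ into $L^\infty$ are B-differentiable at $\theta_0$.

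The constraints read $u\ge\psi(y,\theta)$, where

$$\psi_i(y,\theta)=c_i(\theta)-b_i(\theta)y,\qquad \psi=\max_i\psi_i .$$

Put $\psi_0=\psi(y_0,\theta_0)$ and $g_i=\psi_0-\psi_i(y_0,\theta_0)\ge0$. Let $\iota(x)$ be the smallest index with $g_i(x)=0$, and set

$$\Omega_i=\{\iota=i\},\qquad g=\min_{i\ne\iota}g_i,\qquad A=\{u_0=\psi_0\},$$

with $g=\infty$ if $s=1$. On $Y=H^2(\Omega)\cap H_0^1(\Omega)$ we define

$$L=-\Delta+d_y(y_0,\theta_0),\qquad B=L+b_\iota .$$

**(H2)** $|A\cap\{g=0\}|=0$. If $|\Omega\setminus A|=0$, then $B$ is injective on $Y$.

Assumptions (H1) and (H2) are in force throughout.

**Preliminary results.** The control-to-state map is $C^1$ from $L^2$ to $Y$ and locally Lipschitz in $(u,\theta)$. Weakly convergent controls and convergent parameters give uniformly convergent states. The embedding $Y\subset C(\bar\Omega)$ is compact. Hence bounded sets in $\mathcal M=C(\bar\Omega)^*$ are relatively compact in $Y^*$, and weak-$*$ convergent sequences in $\mathcal M$ converge in $Y^*$. By transposition, $L$ is an isomorphism from $L^2$ onto $Y^*$, and

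$$\|\pi\|_r\le C_r\|L\pi\|_{\mathcal M}\quad\text{for }r<r_N,\qquad r_2=\infty,\quad r_3=3. \tag{1.1}$$

Two further results will be used.

- *Multiplier rule* [13]. Let $\bar u$ locally minimize a $C^1$ function on a Banach space $U$ subject to $\Phi(u)\in K$, where $\Phi$ is a $C^1$ map into a Banach space and $K$ is a closed convex cone. If $\Phi'(\bar u)U-K+\mathbb R_+\Phi(\bar u)$ is the whole space, then a Lagrange multiplier exists.
- *Unique continuation* [5, 8]. If $\pi\in H^2(\Omega)$ solves $-\Delta\pi+V\pi=0$ with $V\in L^\infty$ and vanishes on a set of positive measure, then $\pi=0$.

**Lemma 1.2.** *For all $\pi\in L^2$,*

$$\|\pi\|_2\le C\big(\|B\pi\|_{Y^*}+\|\pi\|_{L^2(\Omega\setminus A)}\big).$$

*Moreover, $h\mapsto(Bh)|_A$ maps $Y$ onto $L^2(A)$.*

*Proof.* Otherwise there are $\pi_n$ with $\|\pi_n\|_2=1$ for which the bracket tends to zero. Since $\pi_n=L^{-1}(B\pi_n-b_\iota\pi_n)$, a subsequence converges in $L^2$. Its limit $\pi\ne0$ belongs to $Y$, solves $B\pi=0$ and vanishes outside $A$. This contradicts unique continuation if $|\Omega\setminus A|>0$, and (H2) otherwise. The estimate shows that the adjoint of $h\mapsto(Bh)|_A$ is bounded below, which gives surjectivity. ∎

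## 2 Optimality Conditions and Switching Measures

A *stationary point* of $(\mathbf P(\theta))$ is a tuple $w=(y,u,p,\mu_1,\dots,\mu_s)\in Y\times L^2\times Y\times(L^2)^s$ satisfying

$$
\begin{aligned}
-\Delta p+d_y(y,\theta)p&=y_d(\theta)-y+\textstyle\sum_i b_i(\theta)\mu_i,\\
\gamma(\theta)(u-u_d(\theta))&=p+\mu,\qquad \mu:=\textstyle\sum_i\mu_i,\\
-\Delta y+d(y,\theta)&=u+f(\theta),\\
0\le\mu_i\ &\perp\ u-\psi_i(y,\theta)\ge0 .
\end{aligned}\tag{2.1}
$$

Here $\mu_i$ can be positive only where $\psi_i=\psi$. With $\phi=\gamma(\theta)(\psi(y,\theta)-u_d(\theta))-p$, we have $\mu-\gamma(\theta)(u-\psi)=\phi$ and $0\le\mu\perp u-\psi\ge0$. Therefore

$$\mu=\phi_+,\qquad u=\max\{\psi(y,\theta),\ u_d(\theta)+p/\gamma(\theta)\}. \tag{2.2}$$

In particular, $u$ and the $\mu_i$ are bounded.

**Proposition 2.1.**

*(i) There are $\hat v\in L^2$ and $\beta>0$ with $u_0+\hat v-\psi(y_0+L^{-1}\hat v,\theta_0)\ge2\beta$.*

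*(ii) If $(\theta,u)$ is close to $(\theta_0,u_0)$ in $\Theta\times L^2$ and $u$ is locally optimal for $(\mathbf P(\theta))$, then $u$ belongs to a stationary point. The stationary point $w_0$ belonging to $(\theta_0,u_0)$ is unique.*

*(iii) If $w_n$ is stationary for $\theta_n$ and $(\theta_n,u_n)\to(\theta_0,u_0)$, then $y_n\to y_0$ in $Y$, and $p_n\to p_0$ and $\phi_n\to\phi_0$ in $L^\infty$.*

*Proof.* (i) Choose $h_1\in Y$ with $Bh_1=2$ on $A$. Put $z_0=u_0-\psi_0$, $M=1+(1+\|h_1\|_\infty)\max_i\|b_i\|_\infty$, and

$$F_\epsilon=\{0<z_0\le\epsilon\}\cup(A\cap\{g\le\epsilon\}).$$

Let $v_\epsilon=M$ on $F_\epsilon$ and $v_\epsilon=\max\{Lh_1,-1/\epsilon\}$ elsewhere. Since $|F_\epsilon|\to0$, the functions $h_\epsilon=L^{-1}v_\epsilon$ converge uniformly to $h_1$.

Fix a small $\epsilon$. Then $v_\epsilon+b_ih_\epsilon$ is bounded below on $\Omega$. It is at least $1$ on $F_\epsilon\cup(A\cap\Omega_i)$, a set which contains $\{z_0+g_i\le\epsilon\}$. So $z_0+g_i+\rho(v_\epsilon+b_ih_\epsilon)$ has a positive lower bound for small $\rho>0$. Take $\hat v=\rho v_\epsilon$.

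(ii) Let $y$ be the state of $u$, and put $S=(-\Delta+d_y(y,\theta))^{-1}$, $z_i=u-\psi_i(y,\theta)$ and $v=u_0+\hat v-u$. The function $y+Sv$ is uniformly close to $y_0+L^{-1}\hat v$. Hence

$$z_i+v+b_i(\theta)Sv\ge\beta. \tag{2.3}$$

Given $\zeta_1,\dots,\zeta_s\in L^2$, put $\zeta=\max_i|\zeta_i|$. As $S\zeta$ is bounded, (2.3) gives $(I+b_i(\theta)S)(\zeta+\rho v)+\rho z_i\ge\zeta_i$ for large $\rho$. Thus the multiplier rule applies in $(L^2)^s$.

At $(\theta_0,u_0)$, (H2) forces $\mu_i=\chi_{\Omega_i}\mu$. The difference $\bar p$ of two adjoint states therefore satisfies $B\bar p=0$ and vanishes outside $A$. Lemma 1.2 gives uniqueness.

(iii) We omit $n$. Multiplying (2.3) by $\mu_i$ and using (2.1) yields

$$\beta\|\mu\|_1\le(y-y_d(\theta),Sv)+\gamma(\theta)(u-u_d(\theta),v)\le C.$$

The first equation in (2.1) now bounds $p$ in $L^2$. The second bounds all $\mu_i$ in $L^2$, and the first then bounds $p$ in $Y$. Every weak accumulation point is stationary for $(\theta_0,u_0)$, hence equals $w_0$. The compactness of $Y\subset C(\bar\Omega)$ completes the proof. ∎

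We have $A=\{\phi_0\ge0\}$, and we put $A^+=\{\phi_0>0\}$ and $A^0=\{\phi_0=0\}$. For $i\ne j$ and $t>0$, define the *switching densities*

$$\nu_{ij}^t=t^{-1}\mu_0\,\chi_{\Omega_i\cap\{g_j\le t\}} .$$

Thus $t\nu^t_{ij}$ is the part of the multiplier that passes from constraint $i$ to constraint $j$ when the latter is raised by $t$. Let $T^t$ be the set where at least three of the $g_i$ are at most $t$. A dot denotes the derivative of a datum at $\theta_0$ in a direction $\eta\in\Theta$, and $e_i(\eta)=\dot c_i-\dot b_iy_0$.

**(H3)** As $t\downarrow0$, $\|\nu_{ij}^t\|_1=O(1)$ for $i\neq j$, and $\int_{T^t}\mu_0\,dx=o(t)$.

**(H4)** There are $\sigma>0$ and a compact subset of $C(\bar\Omega)$ such that each of the functions $b_i$ and $e_i(\eta)$, $\|\eta\|\le1$, agrees on $\Sigma=A\cap\{g\le\sigma\}$ with an element of this subset.

For instance, (H4) holds if $b_i$ and $c_i$ satisfy (H1) as maps into a Hölder space. From now on (H3) and (H4) are assumed as well. The following condition is imposed only where it is mentioned.

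**(C)** For $i\ne j$, $\nu_{ij}^t$ converges weakly-$*$ in $\mathcal M$ to a measure $\nu_{ij}$ as $t\downarrow0$.

We call the $\nu_{ij}$ the *switching measures*. For $t\le\sigma$, the density $\nu^t_{ij}$ vanishes outside $\Sigma$. Consequently, the values of a continuous function on $\operatorname{supp}\nu_{ij}$ are determined by its values a.e. on $\Sigma$, and bounded by its $L^\infty(\Sigma)$ norm. In products with $\nu_{ij}$ we always use continuous representatives.

## 3 Properties of the Linearized Optimality System

Put $\omega=1+d_{yy}(y_0,\theta_0)p_0$. For $h\in Y$ define

$$q(h)=(\omega h,h)+\gamma\|Lh\|_2^2,\qquad \kappa(h)=\sum_{i<j}\int(b_j-b_i)^2h^2\,d\min\{\nu_{ij},\nu_{ji}\},$$

the latter under (C). We consider two second-order conditions.

**(SSC$_0$)** $q(h)>0$ for all $h\in Y\setminus\{0\}$ with $Bh=0$ on $A^+$.

**(SSC)** $q(h)+\kappa(h)>0$ for the same $h$.

Under (C), the first implies the second. The next lemma is the usual argument for Legendre forms, compare [2].

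**Lemma 3.1.** *Let $\tilde q=q$ under (SSC$_0$), or $\tilde q=q+\kappa$ under (C) and (SSC). There are $\alpha,\tau,K>0$ such that, with $A_\tau=\{\mu_0>\tau\}$,*

$$\tilde q(h)+K\|Bh\|_{L^1(A_\tau)}^2\ge\alpha\|h\|_Y^2\qquad\text{for all }h\in Y.$$

*Proof.* Otherwise there are $h_n$ with $\|h_n\|_Y=1$ and $\tilde q(h_n)+n\|Bh_n\|^2_{L^1(A_{1/n})}<1/n$. A subsequence converges weakly in $Y$ and uniformly to some $h$. Then $Bh=0$ on $A^+$ and $\tilde q(h)\le0$, so $h=0$. It follows that $Lh_n\to0$ in $L^2$, a contradiction. ∎

In the rest of this section we assume (C) and (SSC). Call $e\in(L^\infty)^s$ *admissible* if its components agree on $\Sigma$ with continuous functions. For such $e$ and $h\in Y$ put

$$\ell_i=e_i-b_ih,\qquad D_e(h)=\sum_{i\ne j}(b_j-b_i)(\ell_j-\ell_i)_+\,\nu_{ij}\in\mathcal M.$$

The map $D_e:Y\to\mathcal M$ is Lipschitz, uniformly in $e$. For real $a,a'$, the numbers $(a_+-a'_+)(a-a')$ and $(a'_--a_-)(a-a')$ are nonnegative and add up to $(a-a')^2$. Pairing the terms $(i,j)$ and $(j,i)$ therefore gives

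$$-\langle D_e(h)-D_e(h'),h-h'\rangle\ge\kappa(h-h'). \tag{3.1}$$

Let $\mathcal K$ be the set of pairs $(m,z)\in L^2\times L^2$ with

$$z=0\text{ on }A^+,\qquad 0\le m\perp z\ge0\text{ on }A^0,\qquad m=0\text{ on }\Omega\setminus A.$$

For $\delta\in Z=Y^*\times(L^2)^3$, we seek $(h,v,\pi,m)\in X=Y\times(L^2)^3$ with

$$
\begin{aligned}
L\pi+\omega h-b_\iota m&=\delta_1+D_e(h),\\
\gamma v-\pi-m&=\delta_2,\\
Lh-v&=\delta_3,\\
(m,\ v+b_\iota h-\delta_4)&\in\mathcal K .
\end{aligned}\tag{3.2}
$$

This is the optimality system of

$$
\begin{aligned}
&\text{Minimize}\quad \tfrac12q(h)+\tfrac12\sum_{i\ne j}\int(\ell_j-\ell_i)_+^2\,d\nu_{ij}-\langle\delta_1,h\rangle-(\delta_2+\gamma\delta_3,Lh)\\
&\text{s.t.}\quad Bh=\delta_3+\delta_4\text{ on }A^+,\qquad Bh\ge\delta_3+\delta_4\text{ on }A^0 .
\end{aligned}\tag{$\mathbf{DP}$}
$$

**Proposition 3.2.** *System (3.2) has a unique solution. It depends Lipschitz continuously on $\delta\in Z$, with a constant independent of $e$.*

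*Proof.* By Lemma 1.2, $(\mathbf{DP})$ is feasible. By (3.1) and Lemma 3.1, its objective is strongly convex on the feasible set, so a minimizer $h$ exists. Lemma 1.2 and the multiplier rule give $m\in L^2(A)$, which we extend by zero. Defining $v$ and $\pi$ by the third and second equations yields a solution of (3.2).

Write $z=v+b_\iota h-\delta_4$. Testing the first equation with $h$ and using the next two gives

$$
\begin{aligned}
q(h)-(m,Bh)-\langle D_e(h),h\rangle&=\langle\delta_1,h\rangle+(\delta_2+\gamma\delta_3,Lh),\\
Bh&=z+\delta_3+\delta_4 .
\end{aligned}\tag{3.3}
$$

The same identities hold for the difference of two solutions, which we denote by bars, with $D_e(h)$ replaced by the difference $\bar D$. We have $(\bar m,\bar z)\le0$ and $\bar z=0$ on $A^+$. So (3.1) and Lemma 3.1 imply

$$\alpha\|\bar h\|_Y^2\le C\|\bar\delta\|_Z\big(\|\bar h\|_Y+\|\bar m\|_2+\|\bar\delta\|_Z\big).$$

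Moreover, $B\bar\pi=\bar\delta_1+\bar D-\omega\bar h+b_\iota(\gamma\bar v-\bar\delta_2)$, and $\bar\pi=\gamma\bar v-\bar\delta_2$ outside $A$. Lemma 1.2 gives

$$\|\bar v\|_2+\|\bar\pi\|_2+\|\bar m\|_2\le C(\|\bar h\|_Y+\|\bar\delta\|_Z).$$

Young's inequality finishes the proof. ∎

For $\eta\in\Theta$, let $(y',u',p',\mu')(\eta)$ be the solution of (3.2) with $e=e(\eta)$ and

$$\delta(\eta)=\big(\dot y_d-\dot d_y\,p_0+\dot b_\iota\mu_0,\ \ \gamma\dot u_d-\dot\gamma(u_0-u_d),\ \ \dot f-\dot d,\ \ e_\iota(\eta)\big). \tag{3.4}$$

Here $\dot d$ and $\dot d_y$ are taken at $y_0$. With $\ell_i=e_i(\eta)-b_iy'(\eta)$, we define

$$\mu_i'(\eta)=\chi_{\Omega_i}\mu'(\eta)+\sum_{j\ne i}\big[(\ell_i-\ell_j)_+\nu_{ji}-(\ell_j-\ell_i)_+\nu_{ij}\big]\in\mathcal M \tag{3.5}$$

and $w'=(y',u',p',\mu_1',\dots,\mu'_s)$. This map is positively homogeneous.

The zero tuple solves (3.2) for $\delta=(-D_e(0),0,0,0)$. Hence $\|(y',u',p',\mu')(\eta)\|_X\le C\|\eta\|$. At each point, either $\mu'=0$ or $u'=\ell_\iota$. Together with (1.1), this gives

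$$|u'(\eta)|+|\mu'(\eta)|\le C(\|\eta\|+|p'(\eta)|),\qquad \|p'(\eta)\|_r\le C_r\|\eta\|\quad(r<r_N). \tag{3.6}$$

## 4 Properties of the Nonlinear Optimality System

We show that difference quotients solve (3.2) up to small residuals. Consider numbers $t_n>0$ with $t_n\to0$, and stationary points $w_n$ for $\theta_n$, such that

$$\|\theta_n-\theta_0\|\le t_n,\qquad \|y_n-y_0\|_Y+\|p_n-p_0\|_2\le Ct_n. \tag{4.1}$$

By (2.2), Proposition 2.1(iii) applies. Omitting $n$, we put

$$\eta=\frac{\theta-\theta_0}t,\qquad (h,v,\pi,m)=\frac{(y,u,p,\mu)-(y_0,u_0,p_0,\mu_0)}t,\qquad \lambda_j=\frac{\psi_j(y,\theta)-\psi_j(y_0,\theta_0)}t .$$

By (H1), $\lambda_j=\ell_j+o(1)$ in $L^\infty$, where $\ell_j=e_j(\eta)-b_jh$. Fix $R>0$ with $\|\lambda_j-\lambda_i\|_\infty\le R$ for all $i,j,n$.

Measurable functions $\vartheta_j\ge0$ with $\sum_j\vartheta_j=1$ are called *weights for $\lambda$* if $\vartheta_j>0$ only where $j$ maximizes $t\lambda_j-g_j$. These are the indices with $\psi_j(y,\theta)=\psi(y,\theta)$. We can therefore choose weights with $\mu_j=\vartheta_j\mu$. Set

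$$\xi_{ij}=t^{-1}\mu_0\chi_{\Omega_i}\vartheta_j\quad(i\ne j),\qquad \Xi=\sum_{i\ne j}(b_j-b_i)\xi_{ij}.$$

For $j\neq\iota$, the weight $\vartheta_j$ vanishes where $g_j>Rt$. Thus

$$0\le\xi_{ij}\le R\,\nu_{ij}^{Rt}. \tag{4.2}$$

The next lemma uses neither (C) nor a second-order condition.

**Lemma 4.1.** *Assume (4.1).*

*(i) We have $|v|+|m|\le C(1+|\pi|)$, and $\pi$ is bounded in $L^r$ for every $r<r_N$.*

*(ii) There is $\tilde m=m+o(1)$ in $L^2$ such that $(h,v,\pi,\tilde m)$ solves (3.2) with $\Xi$ in place of $D_e(h)$ and with $\delta=\delta(\eta)+o(1)$ in $(L^2)^4$.*

*(iii) In $L^2$, we have $(\mu_i-\mu_{0,i})/t=\chi_{\Omega_i}m+\sum_{j\ne i}(\xi_{ji}-\xi_{ij})+o(1)$.*

*Proof.* The pointwise bound follows from (2.2). Define

$$E=(A\cap\{g\le Rt\})\cup\{0<|\phi_0|\le\|\phi-\phi_0\|_\infty\}.$$

By (H2) and Proposition 2.1(iii), $|E|\to0$. On $A\setminus E$, the only maximizing index is $\iota$. On $\Omega\setminus(A\cup E)$, we have $\mu=\mu_0=0$. Hence $\mu_0\vartheta_j$ and $m\vartheta_j$ vanish outside $E$ for $j\ne\iota$.

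Expanding (2.1) by means of (H1) gives, with errors in $L^2$,

$$
\begin{gathered}
\gamma v-\pi-m=\delta_2(\eta)+o(1),\qquad Lh-v=\delta_3(\eta)+o(1),\\
L\pi+\omega h=\dot y_d-\dot d_yp_0+t^{-1}\Big(\sum_jb_j(\theta)\mu_j-b_\iota\mu_0\Big)+o(1).
\end{gathered}
$$

We insert

$$\sum_jb_j(\theta)\mu_j=b_\iota(\theta)\mu+\sum_j(b_j(\theta)-b_\iota(\theta))\,\vartheta_j\,(\mu_0+tm)$$

and obtain

$$L\pi+\omega h-b_\iota m=\delta_1(\eta)+\Xi+\varrho+o(1),\qquad |\varrho|\le C(1+|m|)\chi_E .$$

By (4.2) and (H3), $L\pi$ is bounded in $L^1$, so (i) follows from (1.1). Since $r_N>2$, Hölder's inequality now gives

$$(1+|v|+|m|)\chi_E\to0\quad\text{in }L^2. \tag{4.3}$$

On $A^+\setminus E$ we have $\phi>0$, hence $u=\psi_\iota(y,\theta)$ and $v=\lambda_\iota$. On $A^0\setminus E$ we have $m=\mu/t$ and $v-\lambda_\iota=(u-\psi(y,\theta))/t$. Therefore $\chi_{\Omega\setminus E}\,(m,v-\lambda_\iota)\in\mathcal K$. This is the last condition in (3.2) for

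$$\tilde m=m\chi_{\Omega\setminus E},\qquad \delta_4=\lambda_\iota+b_\iota h+(v-\lambda_\iota)\chi_E .$$

By (4.3), $\delta_4=e_\iota(\eta)+o(1)$, and (ii) follows. Finally,

$$(\mu_i-\mu_{0,i})/t=m\vartheta_i+t^{-1}\mu_0(\vartheta_i-\chi_{\Omega_i}).$$

The last term equals $\sum_{j\ne i}(\xi_{ji}-\xi_{ij})$, and (4.3) yields (iii). ∎

**Lemma 4.2.** *Assume (4.1) and (C). Then $\xi_{ij}-(\ell_j-\ell_i)_+\nu_{ij}\to0$ weakly-$*$ in $\mathcal M$. If $\tilde\vartheta$ are weights for some $\tilde\lambda=\ell+o(1)$ in $(L^\infty)^s$, then $t^{-1}\|\mu_0(\vartheta_j-\tilde\vartheta_j)\|_1\to0$ for all $j$.*

*Proof.* Fix $i\ne j$. For $a\in C(\bar\Omega)$ put $\Lambda_a=t^{-1}\mu_0\chi_{\Omega_i\cap\{g_j\le ta\}}$. We claim that $\Lambda_a\to a_+\nu_{ij}$ weakly-$*$. For a constant $a>0$ we have $\Lambda_a=a\nu_{ij}^{at}$, and the claim is (C). For a constant $a\le0$ we have $\Lambda_a=0$ by (H2).

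In general, take a finite continuous partition of unity $\{\zeta_k\}$ and constants $a_k$ with $|a-a_k|\le\epsilon$ on $\operatorname{supp}\zeta_k$. Then

$$\sum_k\zeta_k\Lambda_{a_k-\epsilon}\le\Lambda_a\le\sum_k\zeta_k\Lambda_{a_k+\epsilon}.$$

The claim follows by letting $n\to\infty$ and then $\epsilon\to0$.

By (H4) and the compactness of $Y\subset C(\bar\Omega)$, every subsequence has a further subsequence along which the representatives of $\ell_j-\ell_i$ converge uniformly to some $a$. It suffices to argue along such a subsequence.

On $\Omega_i\setminus T^{Rt}$, the weight $\vartheta_j$ equals $1$ where $g_j<t(\lambda_j-\lambda_i)$, and $0$ where $g_j>t(\lambda_j-\lambda_i)$. For fixed $\epsilon>0$ and large $n$, this gives

$$\Lambda_{a-\epsilon}\le\xi_{ij}\le\Lambda_{a+\epsilon}\quad\text{outside }T^{Rt}.$$

Note that all three functions vanish outside $\Sigma$. Their integrals over $T^{Rt}$ tend to zero by (H3). This proves the first assertion.

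After enlarging $R$, the same bounds hold for the densities $\tilde\xi_{ij}$ built from $\tilde\vartheta$. Hence $\limsup\|\xi_{ij}-\tilde\xi_{ij}\|_1\le2\epsilon\,\nu_{ij}(\bar\Omega)$. Since weights add up to one, the second assertion follows. ∎

The solution map will be differentiated in the spaces

$$W_r=Y\times L^r\times L^r\times\big(C^{0,1}(\bar\Omega)^*\big)^s .$$

By the Arzelà–Ascoli theorem, weak-$*$ convergent sequences in $\mathcal M$ converge in the norm of $C^{0,1}(\bar\Omega)^*$.

**Theorem 4.3.** *Assume (H1)–(H4), (C) and (SSC). There are $\rho,\varepsilon>0$ such that the following holds for $\|\theta-\theta_0\|<\rho$. Let $\mathcal S(\theta)$ be the set of stationary points of $(\mathbf P(\theta))$ with $\|u-u_0\|_2<\varepsilon$.*

*(i) $\mathcal S(\theta)$ contains a point whose control is locally optimal. Every $w\in\mathcal S(\theta)$ satisfies*

$$\|y-y_0\|_Y+\|u-u_0\|_2+\|p-p_0\|_2+\sum_i\|\mu_i-\mu_{0,i}\|_1\le C\|\theta-\theta_0\|. \tag{4.4}$$

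*(ii) Every selection $w[\theta]\in\mathcal S(\theta)$ is B-differentiable at $\theta_0$ with values in $W_r$, for all $2\le r<r_N$. Its derivative is the map $w'$ given by (3.2), (3.4) and (3.5).*

*(iii) If (SSC$_0$) holds, all points of $\mathcal S(\theta)$ have the same state and control.*

*Proof. Step 1: Expansion.* Take stationary points with $(\theta_n,u_n)\to(\theta_0,u_0)$ and put

$$t=\|\theta-\theta_0\|+\|y-y_0\|_Y+\|p-p_0\|_2 .$$

Then $t\to0$ by Proposition 2.1(iii). If $t=0$, then $w=w_0$, so assume $t>0$. Lemma 4.2 and (H4) give $\Xi-D_{e(\eta)}(h)\to0$ in $Y^*$. By Lemma 4.1(ii) and Proposition 3.2,

$$(h,v,\pi,m)-(y',u',p',\mu')(\eta)\to0\quad\text{in }X. \tag{4.5}$$

In particular,

$$1=\|\eta\|+\|h\|_Y+\|\pi\|_2\le C\|\eta\|+o(1),$$

so $t\le C\|\theta-\theta_0\|$ for large $n$. By Lemma 4.1 and (4.2), the left side of (4.4) is $O(t)$. As the sequence was arbitrary, (4.4) holds for all stationary points with $(\theta,u)$ near $(\theta_0,u_0)$.

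Consequently, this argument applies to any selection along any sequence $\theta_n\to\theta_0$. Interpolating (4.5) with the bounds in Lemma 4.1(i) and (3.6) gives convergence of the $v$- and $\pi$-components in $L^r$ for $r<r_N$. Lemmas 4.1(iii) and 4.2, together with (4.5), show that

$$(\mu_i-\mu_{0,i})/t-\mu_i'(\eta)\to0\quad\text{weakly-}*\text{ in }\mathcal M.$$

Since $w'$ is positively homogeneous, this proves (ii).

*Step 2: Existence.* Decrease $\varepsilon$ so that $u_0$ is optimal for $(\mathbf P(\theta_0))$ in the $\varepsilon$-ball around $u_0$, and so that Proposition 2.1(ii) applies there. Let $U$ be the concentric closed ball of radius $\varepsilon/2$. Any minimizer of $(\mathbf P(\theta_0))$ in $U$ is locally optimal, hence stationary, hence equal to $u_0$ by (4.4).

Put $\epsilon=\|\theta-\theta_0\|^{1/2}$. The state of $u_0+\epsilon\hat v$ for the parameter $\theta$ is $y_0+\epsilon L^{-1}\hat v+o(\epsilon)$ in $L^\infty$. By Proposition 2.1(i), this control is feasible for $\theta$ near $\theta_0$. Thus $(\mathbf P(\theta))$ has a minimizer $u_\theta$ in $U$, and the upper limit of the minimal values as $\theta\to\theta_0$ is at most $J(y_0,u_0,\theta_0)$.

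Weak accumulation points of $u_\theta$ are feasible for $(\mathbf P(\theta_0))$ and, by lower semicontinuity, equal $u_0$. Then the values converge, and so $u_\theta\to u_0$ strongly. For $\theta$ near $\theta_0$, the control $u_\theta$ is therefore interior to $U$, locally optimal and stationary. This completes (i).

*Step 3: Uniqueness.* Let $w\in\mathcal S(\theta)$, and let $(\hat y,\hat u)$ be feasible with $\|\hat u-u_0\|_2<\varepsilon$. Put $h=\hat y-y$ and $z=\hat u-\psi(\hat y,\theta)\ge0$. In this step, $o(1)$ refers to $\rho,\varepsilon\to0$. From (2.1) we obtain

$$
\begin{aligned}
J(\hat y,\hat u,\theta)-J(y,u,\theta)={}&\tfrac12\|h\|_2^2+\tfrac{\gamma(\theta)}2\|\hat u-u\|_2^2+\sum_i(\mu_i,\hat u-\psi_i(\hat y,\theta))\\
&+\big(p,\ d(\hat y,\theta)-d(y,\theta)-d_y(y,\theta)h\big)\\
\ge{}&\tfrac12q(h)+(\mu,z)-o(1)\|h\|_Y^2 .
\end{aligned}
$$

On $A_\tau$ we have $\mu\ge\tau/2$ and $u=\psi(y,\theta)$. The difference $\psi(\hat y,\theta)-\psi(y,\theta)$ is bounded by $C|h|$. On $A$, it equals $-b_\iota(\theta)h$ outside a set of measure $o(1)$, by (H2). Hence $\|Bh-z\|_{L^1(A_\tau)}=o(1)\|h\|_Y$. With $a=\|z\|_{L^1(A_\tau)}=o(1)$, Lemma 3.1 gives

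$$J(\hat y,\hat u,\theta)-J(y,u,\theta)\ge\big(\tfrac\alpha2-o(1)\big)\|h\|_Y^2+\tfrac\tau2a-Ka^2\ge\tfrac\alpha4\|h\|_Y^2 .$$

Applying this to two stationary points in both orders proves (iii). ∎

To prove necessity we use *canonical perturbations*. Given an admissible $e$ and $\zeta\in L^2$, let $\Theta=\mathbb R$, $\theta_0=0$, and

$$c_i(\theta)=c_i+\theta e_i,\quad f(\theta)=f-\theta e_\iota,\quad u_d(\theta)=u_d+\theta e_\iota,\quad y_d(\theta)=y_d+\theta\zeta, \tag{4.6}$$

with all other data fixed. These perturbations satisfy (H1) and (H4). For $\theta=t>0$ we have

$$\delta(1)=(\zeta,\gamma e_\iota,-e_\iota,e_\iota),\qquad \lambda_k=e_k-b_kh .$$

**Theorem 4.4.** *Assume (H1)–(H4) and (SSC$_0$). The following are equivalent.*

*(a) Condition (C) holds.*

*(b) For every parametrization of the reference data satisfying (H1) and (H4), there is a selection of stationary points through $w_0$ that is B-differentiable at $\theta_0$ in $W_2$.*

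*(c) For every perturbation (4.6) in which $e$ is a constant coordinate vector of $\mathbb R^s$, there are stationary points $w_t$ for $\theta=t$ such that $(w_t-w_0)/t$ converges in $W_2$ as $t\downarrow0$.*

*Proof.* Theorem 4.3 shows that (a) implies (b), and (b) contains (c). Assume (c). Fix an index $j$ and $\epsilon\in(0,1/3)$, and let $e$ be the $j$-th coordinate vector.

*Step 1: A choice of $\zeta$ that makes $h$ small.* Let $\vartheta^e$ be weights for $\lambda=e$, and let $\Xi^e$ be built from $\vartheta^e$ as $\Xi$ is from $\vartheta$. By (H3), $\Xi^e$ is bounded in $L^1$. So it has a limit $\Xi^*$ in $Y^*$ along some sequence $t_n\to0$. Given $\epsilon'>0$, choose $\zeta\in L^2$ with $\|\zeta+\Xi^*\|_{Y^*}\le\epsilon'$. Take $w_t$ from (c), and let $h^*$ be the limit of $h$ as $t\downarrow0$.

Adding the maximality properties of the two systems of weights gives $\sum_k(\vartheta_k-\vartheta_k^e)(\lambda_k-e_k)\ge0$. Since $\lambda_k-e_k=-b_kh$, this implies $(\Xi-\Xi^e)h\le0$.

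Now apply the computation (3.3) to the system in Lemma 4.1(ii). Here $\delta_2+\gamma\delta_3=o(1)$, $\delta_3+\delta_4=o(1)$ and $(\tilde m,z)=0$. We obtain $Bh^*=0$ on $A^+$ and

$$q(h)=(\zeta+\Xi,h)+o(1)\le(\zeta+\Xi^e,h)+o(1).$$

Passing to the limit along $t_n$ and using Lemma 3.1 gives $\alpha\|h^*\|_Y\le\epsilon'$. Choose $\epsilon'$ so small that $\|b_kh^*\|_\infty<\epsilon$ for all $k$. Since the whole family $h$ converges, we have $\|\lambda_k-e_k\|_\infty\le\epsilon$ for *all* small $t$.

*Step 2: Convergence of the densities.* Let $i\ne j$. The definition of weights gives

$$(1-3\epsilon)\nu_{ij}^{(1-3\epsilon)t}\le\xi_{ij}\le(1+2\epsilon)\nu_{ij}^{(1+2\epsilon)t},\qquad \xi_{ji}=0,$$

and $\xi_{kl}\le2\epsilon\,\nu_{kl}^{2\epsilon t}$ if $k,l\ne j$. The latter densities have mass $O(\epsilon)$.

Let $\varphi$ be Lipschitz with $0\le\varphi\le1$. By (c) and Lemma 4.1(ii), $m$ converges in $L^2$. Hence (c) and Lemma 4.1(iii) show that the upper and lower limits of $(\xi_{ij},\varphi)$ differ by at most $C\epsilon$. Consequently,

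$$(1-3\epsilon)\limsup_{t\downarrow0}\,(\nu_{ij}^t,\varphi)\le(1+2\epsilon)\liminf_{t\downarrow0}\,(\nu_{ij}^t,\varphi)+C\epsilon ,$$

where $C$ depends only on $s$ and the bound in (H3). Letting $\epsilon\to0$ shows that $(\nu_{ij}^t,\varphi)$ converges. Such $\varphi$ span a dense subspace of $C(\bar\Omega)$, so (H3) gives (C). ∎

## 5 Adjoint Update Strategy and Error Estimates

Throughout this section, the assumptions of Theorem 4.3 hold and $w[\theta]$ is any selection from $\mathcal S(\theta)$. Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$. Let $C_0(\Omega)$ be the space of continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. Uniform estimates depend on the following condition.

**(K)** For $i\ne j$, the potentials $G\nu_{ij}^t$ converge uniformly on $\Omega$ as $t\downarrow0$.

By (C), the limit is then $G\nu_{ij}$. We need a sequential version of the classical fact that summands of a continuous potential are continuous.

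**Lemma 5.1.** *Let $\Lambda_n,\Xi_n\in\mathcal M$ with $|\Xi_n|\le\Lambda_n$. If $\{G\Lambda_n\}$ is relatively compact in $C_0(\Omega)$, then so is $\{G\Xi_n\}$.*

*Proof.* Splitting $\Xi_n$, we may assume $\Xi_n\ge0$. Extend $U=G\Lambda_n$ and $V=G\Xi_n$ by zero. Let $\varpi$ be a common modulus of continuity of all the $U$, and let $M_\rho$ denote averaging over balls of radius $\rho$.

Both $V$ and $U-V$ are nonnegative and superharmonic in $\Omega$. At distance greater than $\rho$ from $\partial\Omega$, we therefore have

$$0\le V-M_\rho V\le U-M_\rho U\le\varpi(\rho).$$

At the remaining points, $V$ and $M_\rho V$ both lie in $[0,\varpi(2\rho)]$. Thus $\|V-M_\rho V\|_\infty\le\varpi(2\rho)$. For fixed $\rho$, the functions $M_\rho V$ are uniformly bounded and uniformly Lipschitz. So the $V$ are continuous and form a totally bounded set. ∎

**Theorem 5.2.**

*(i) If (K) holds, then $p[\theta]$ is B-differentiable at $\theta_0$ in $L^\infty$, and Theorem 4.3(ii) holds for all $2\le r<\infty$.*

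*(ii) Suppose that $|b_i-b_j|\ge\beta_0>0$ on $A\cap\Omega_i\cap\{g_j\le\sigma\}$ for all $i\ne j$. If, for every canonical perturbation, $(p[t]-p_0)/t$ converges in $L^\infty$ as $t\downarrow0$ for some selection, then (K) holds.*

*Proof.* (i) Consider a sequence $\theta_n\to\theta_0$ and put $t=\|\theta-\theta_0\|$. The functions $-\Delta\pi-\Xi$ and $-\Delta p'(\eta)-D_{e(\eta)}(y'(\eta))$ are bounded in $L^2$. Moreover,

$$|\Xi|\le C\sum_{i\ne j}\nu_{ij}^{Rt},\qquad |D_{e(\eta)}(y'(\eta))|\le C\sum_{i\ne j}\nu_{ij}.$$

By (K) and Lemma 5.1, the sequences $\pi$ and $p'(\eta)$ are relatively compact in $C_0(\Omega)$. Their difference tends to zero in $L^2$, hence uniformly. Lemma 4.1(i) and (3.6) then bound $v$ and $u'(\eta)$ in $L^\infty$, and interpolation gives the remaining claim.

(ii) Take $e_i=b_i$ in (4.6). For $\delta=(-D_e(0),\gamma e_\iota,-e_\iota,e_\iota)$, the solution of (3.2) is $(0,e_\iota,0,0)$. By Proposition 3.2 and the density of $L^2$ in $Y^*$, we can choose $\zeta$ so that $\|y'(1)\|_\infty<1/2$. Then $\|h\|_\infty\le1/2$ for small $t$, and

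$$\lambda_j-\lambda_i=(b_j-b_i)(1-h).$$

Where $\xi_{ij}>0$, we have $0<g_j\le t(\lambda_j-\lambda_i)\le\sigma$, and therefore $b_j-b_i\ge\beta_0$. On $A^+\cap\Omega_i\cap\{b_j>b_i,\ g_j\le\beta_0t/3\}$, the index $i$ is not maximal, so $\sum_{k\ne i}\xi_{ik}=\mu_0/t$. It follows that

$$\Xi\ge\tfrac13\beta_0^2\,\chi_{\{b_j>b_i\}}\,\nu_{ij}^{\beta_0t/3}.$$

Now $\pi$ converges uniformly and $-\Delta\pi-\Xi$ is bounded in $L^2$. So $G\Xi$ is relatively compact in $C_0(\Omega)$ along every sequence $t_n\to0$. By Lemma 5.1, the same holds for $G(\chi_{\{b_j>b_i\}}\nu_{ij}^t)$. The choice $e_i=-b_i$ treats the set $\{b_j<b_i\}$ in the same way, with $-\Xi$ in place of $\Xi$. Thus $G\nu_{ij}^t$ is relatively compact in $C_0(\Omega)$ along every such sequence. It converges in $L^2$ by (C), and (K) follows. ∎

The update of [6, 7] expands the argument of a projection and leaves the projection itself exact. Here the maximum over the constraints must also be left exact. Put

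$$\tilde y=y_0+y'(\theta-\theta_0),\qquad \tilde p=p_0+p'(\theta-\theta_0),$$

and let $\tilde\iota(x)$ be the smallest index maximizing $\psi_i(\tilde y,\theta)(x)$. We define

$$
\begin{aligned}
\mathcal C_u(\theta)&=\max\{\psi(\tilde y,\theta),\ u_d(\theta)+\tilde p/\gamma(\theta)\},\\
\mathcal C_\mu(\theta)&=\big(\gamma(\theta)(\psi(\tilde y,\theta)-u_d(\theta))-\tilde p\big)_+,\qquad
\mathcal C_{\mu_i}(\theta)=\chi_{\{\tilde\iota=i\}}\,\mathcal C_\mu(\theta).
\end{aligned}
$$

Their evaluation requires one solution of $(\mathbf{DP})$, followed by pointwise operations.

**Theorem 5.3.** *For $2\le r<r_N$,*

$$\|\mathcal C_u(\theta)-u[\theta]\|_r+\|\mathcal C_\mu(\theta)-\mu[\theta]\|_r+\sum_i\|\mathcal C_{\mu_i}(\theta)-\mu_i[\theta]\|_1=o(\|\theta-\theta_0\|).$$

*If (K) holds, this is also true for $r=\infty$.*

*Proof.* By (2.2),

$$|\mathcal C_u-u[\theta]|+|\mathcal C_\mu-\mu[\theta]|\le C\big(|\tilde y-y[\theta]|+|\tilde p-p[\theta]|\big).$$

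So the first two terms are estimated by Theorems 4.3 and 5.2.

For the third, take a sequence $\theta_n\to\theta_0$ and $t=\|\theta-\theta_0\|$. The functions $\tilde\vartheta_i=\chi_{\{\tilde\iota=i\}}$ are weights for $\tilde\lambda_i=(\psi_i(\tilde y,\theta)-\psi_i(y_0,\theta_0))/t$, and $\tilde\lambda=\ell+o(1)$ in $(L^\infty)^s$. We have

$$\mu_i[\theta]-\mathcal C_{\mu_i}=\tilde\vartheta_i(\mu[\theta]-\mathcal C_\mu)+\mu_0(\vartheta_i-\tilde\vartheta_i)+tm(\vartheta_i-\tilde\vartheta_i).$$

The first summand is $o(t)$ in $L^1$ by what was just shown, and the second by Lemma 4.2. The third vanishes outside $E$ if $R$ is large enough, so it is $o(t)$ by (4.3). ∎

**Remark 5.4.** The separation assumption (A8) of [7] gives $\Sigma=\emptyset$ and $\nu_{ij}^t=0$ for $t\le\sigma$. Hence (H3), (H4), (C) and (K) hold trivially. Together with (A9) it implies (H2), and (A10) implies (SSC$_0$). In this case $\Xi=0$ for small $t$. Lemma 4.1 and (4.5) then give B-differentiability of $p$ in $Y$ and of the $\mu_i$ in $L^r$ for $r<\infty$. The differentiability result of [7] is therefore the case of vanishing switching measures.

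## 6 Transversal Crossings and Examples

**Proposition 6.1.** *Assume only (H1) and (H2). Let $u_d$ and the $\psi_i(y_0,\theta_0)$ be continuous on $\bar\Omega$, and let the differences $k_{ij}=g_j-g_i$ extend to $C^1$ functions near $\bar\Omega$. For $i\ne j$ put*

$$\Gamma_{ij}=\{x\in\bar\Omega:\ \phi_0\ge0,\ g_i=g_j=0\}.$$

*Suppose that $\nabla k_{ij}\ne0$ on $\Gamma_{ij}$, and that $\Gamma_{ij}\cap\partial\Omega$ and $\Gamma_{ij}\cap\Gamma_{il}$, $l\ne i,j$, are $\mathcal H^{N-1}$-null. Then (H3), (C) and (K) hold, with*

$$\nu_{ij}=\nu_{ji}=\frac{\mu_0}{|\nabla k_{ij}|}\,\mathcal H^{N-1}\big|_{\Gamma_{ij}} .$$

*Proof.* For small $t$, the support of $\nu_{ij}^t$ lies in any prescribed neighborhood of the compact set $\Gamma_{ij}$. Cover $\Gamma_{ij}$ by finitely many $C^1$ charts $\Psi(x',\tau)$ with $k_{ij}(\Psi(x',\tau))=\tau$, and use a partition of unity. For $\varphi$ supported in one chart,

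$$(\nu_{ij}^t,\varphi)=\int\frac1t\int_0^t(\varphi\mu_0\chi_{\Omega_i})(\Psi(x',\tau))\,|\det D\Psi|\,d\tau\,dx'. \tag{6.1}$$

For almost every $x'$, one of two cases occurs at $x=\Psi(x',0)$.

- If $x\notin\Gamma_{ij}$, then $\mu_0\chi_{\Omega_i}$ vanishes near $x$.
- Otherwise $x\in\Omega\cap\Gamma_{ij}$ and $g_l(x)>0$ for all $l\ne i,j$. Then $\Psi(x',\tau)\in\Omega_i\setminus T^t$ for $0<\tau\le t$, provided $t$ is small.

At $\tau=0$ we have $|\det D\Psi|\,dx'=|\nabla k_{ij}|^{-1}d\mathcal H^{N-1}$. Dominated convergence gives (C), the formula for $\nu_{ij}$, and $\int_{T^t}\nu_{ij}^t\,dx\to0$. Together with the evident $L^1$ bound from (6.1), this proves (H3).

Integrating $\partial_\tau(\varphi\circ\Psi)$ in (6.1) shows that $|(\nu_{ij}^t,\varphi)|\le C\|\varphi\|_{W^{1,1}(\Omega)}$ for $\varphi\in C_c^\infty(\Omega)$. So $\nu_{ij}^t$ is bounded in $W^{-1,4}(\Omega)$, and $G\nu_{ij}^t$ is bounded in $W_0^{1,4}(\Omega)$. This space embeds compactly into $C_0(\Omega)$, and (K) follows. ∎

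In this situation, the new term in $(\mathbf{DP})$ is

$$\frac12\sum_{i<j}\int_{\Gamma_{ij}}\frac{\mu_0}{|\nabla k_{ij}|}\,(\ell_j-\ell_i)^2\,d\mathcal H^{N-1}.$$

The following examples share one construction. Let $\Omega$ be the unit disk and $\varphi=1-4|x|^2$, and let $k\in C(\bar\Omega)$ have a zero set of measure zero. Take $s=2$, $\gamma=1$, $d=0$, and

$$
\begin{gathered}
b_1=1,\quad b_2=0,\quad c_1=k,\quad c_2=0,\\
u_d=k_+-\varphi,\quad f=-k_+-\varphi_-,\quad y_d=-\varphi_+\chi_{\{k>0\}} .
\end{gathered}
$$

The problem is convex. Its solution is $y_0=p_0=0$, $u_0=k_++\varphi_-$, with $\phi_0=\varphi$. Conditions (H2) and (SSC$_0$) hold.

We use (4.6) with $e=(1,0)$ and $\zeta=0$. If (H3) and (C) hold, then $y'(\eta)$ minimizes

$$\tfrac12\|h\|_2^2+\tfrac12\|\Delta h\|_2^2+\tfrac12\int(\eta-h)_+^2\,d\nu_{21}+\tfrac12\int(h-\eta)_+^2\,d\nu_{12}\qquad\text{s.t. }Bh=0\text{ on }A .$$

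Without the measure terms, the minimizer would be zero. Suppose now that $\nu_{21}\ne0$ and $\eta=1$. The function $B^{-1}\chi_{\Omega\setminus A}$ is feasible and positive in $\Omega$, so it is a descent direction at $h=0$. Hence $y'(1)\ne0$. Also $D_e(y'(1))\ne0$, since otherwise $y'(1)$ would minimize the first two terms.

**Example 6.2 (a crossing).** For $k=x_1$, Proposition 6.1 applies. Omitting the surface term would give the wrong derivative of the state and of the control. The derivative $\mu_1'(1)$ has a nonzero singular part, so $\mu_1$ is not differentiable in $L^1$. Nevertheless, the update has error $o(|\theta|)$ in $L^1$ for $\mu_1$ and in $L^\infty$ for $u$.

**Example 6.3 (a touch point).** For $k=-|x|^2$, the first constraint is inactive almost everywhere, and $|A^0|=0$. Here $\nu_{12}=0$, while $\nu_{21}$ is a positive multiple of the Dirac measure at the origin. Theorem 4.3 applies and gives $y'(-1)=0\ne y'(1)$, so the derivative is not linear. Since $D_e(y'(1))$ is a nonzero point mass, $p'(1)$ is unbounded. Thus (C) does not imply (K).

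**Example 6.4 (no derivative).** The function $k=x_1(2+\sin\log|x_1|)$ is Lipschitz and strictly increasing in $x_1$, with $|x_1|\le|k|\le3|x_1|$. Hence (H3) holds. However,

$$\|\nu_{12}^t\|_1=\frac{k^{-1}(t)}t\Big(\int\varphi_+(0,x_2)\,dx_2+o(1)\Big),$$

and $k^{-1}(t)/t$ oscillates between $1/3$ and $1$. By Theorem 4.4, there is a canonical perturbation under which the primal-dual solution has no directional derivative in $W_2$.

## 7 Concluding Remarks

Within the class (H1)–(H4), and under the stated second-order conditions, differentiability is governed by the switching densities. Their weak convergence characterizes B-differentiability of the primal-dual solution under all admissible perturbations. When meeting constraints have uniformly distinct coefficients, uniform convergence of their potentials characterizes differentiability of the adjoint state in $L^\infty$.

The results do not cover constraints that are simultaneously active on a set of positive measure, or layers that violate (H3). Also, (4.4) compares perturbed solutions with the reference solution only. The Lipschitz estimate between two arbitrary nearby parameters, which [7] proves under separation, is not claimed here.
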